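\documentclass[11pt]{article}

\usepackage{times,amsmath,amssymb,amsthm}
\usepackage[margin=1.1in]{geometry}
\usepackage{titlesec}
\titleformat{\section}{\large\bfseries}{\thesection.}{.5em}{}
\titleformat{\subsection}{\normalfont\bfseries}{\thesubsection.}{.5em}{}

\theoremstyle{plain}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}{Lemma}[section]
\newtheorem{proposition}{Proposition}[section]
\numberwithin{equation}{section}

\newcommand{\abs}[1]{\left|#1\right|}
\newcommand{\cA}{\mathcal{A}}
\newcommand{\eps}{\varepsilon}

\begin{document}

\title{\textbf{\Large A Sharp Small Time Threshold and Generic Failure of Monotonicity in the Continuous Bomber Problem with Concave Survival Functions}}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

{\small\noindent\textbf{Abstract:} In the Bomber Problem an aircraft with ammunition $x$ must survive Poisson attacks for time $t$, and a conjecture of Klinger and Brown (1968) says that the optimal salvo $K(x,t)$ is nondecreasing in $x$. For the geometric survival function $1-ve^{-y}$, Bartroff, Goldstein, and Samuel-Cahn proved this in a spend-it-all region, which for small $t$ extends to about $x=\abs{\log t}$. We determine how far that conclusion extends over the class of concave, continuously differentiable survival functions that agree with the geometric one to first order at zero and at infinity. For every such function, $K(\cdot,t)$ is nondecreasing up to $x=6\abs{\log t}+\log(3/2)+o(1)$ as $t\to0$. We construct members of the class, arbitrarily close to the geometric function in value and derivative, for which this threshold is exact, and for which $K(\cdot,t)$ is not even eventually nondecreasing at any $t>0$. Failure of monotonicity at every $t>0$ is generic in the class, in the sense of Baire category. The conjecture for the geometric function itself is not settled here.}

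\section{INTRODUCTION}

In the Bomber Problem of Klinger and Brown (1968), an aircraft carrying an amount $x$ of ammunition has time $t$ left to fly, and enemies arrive according to a Poisson process of rate $1$. If the aircraft fires a salvo $y$ at an enemy, it survives the encounter with probability $a(y)$. The classical survival function is the geometric one,
\begin{equation}\label{eq:geo}
a(y)=1-ve^{-y},\qquad v\in(0,1].
\end{equation}
Let $P(x,t)$ be the optimal probability of completing the flight, and let $K(x,t)$ be the smallest optimal salvo when an enemy is met in state $(x,t)$. Work on the problem has centered on three properties:
\begin{enumerate}
\item[A:] $K(x,t)$ is nonincreasing in $t$;
\item[B:] $K(x,t)$ is nondecreasing in $x$;
\item[C:] $x-K(x,t)$ is nondecreasing in $x$.
\end{enumerate}
Samuel (1970) proved [A] and [C] for discrete ammunition. Bartroff, Goldstein, Rinott, and Samuel-Cahn (2010a) proved them in the setting of this paper, where $x$ and $t$ are both continuous, allowing general strictly log-concave survival functions. Property [B] has been much harder. Simons and Yao (1990) tied it to log-concavity of $P(\cdot,t)$, a connection we use throughout, and Shepp et al.\ (1991) disproved its analogue in an infinite-horizon rationing problem. Weber (2013) showed that [B] is false once the assumptions of the usual model are slightly relaxed, and we take from him the idea of testing [B] on concave survival functions with linear pieces. To our knowledge his examples have discrete time, as do the counterexamples found by Kamihigashi (2017).

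For continuous $x$ and $t$ and the function (\ref{eq:geo}), Bartroff, Goldstein, and Samuel-Cahn (2010b) found a spend-it-all region in which $K(x,t)=x$. Its boundary is $\abs{\log t}+o(1)$ as $t\to0$, and Bartroff (2011) solved the problem, and so verified [B], out to twice that boundary. Bartroff et al.\ (2010b) also showed that for small $t$ the spend-it-all region is the first in a sequence of regions. The $j$th ends near $x=\binom{j+1}{2}\abs{\log t}$, and in it
\begin{equation}\label{eq:BGS}
K(x,t)\sim x/j+(j-1)\abs{\log t}/2 .
\end{equation}
Thus [B] holds in the limit, and they proposed refining (\ref{eq:BGS}) as a route to [B] for small $t$.

We ask through how many of these regions [B] persists if one knows only that the survival function is concave and looks like (\ref{eq:geo}) to first order. Fix $v\in(0,1]$, and let $\cA$ be the class of concave, continuously differentiable functions $a:[0,\infty)\to[0,1)$ such that
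\begin{equation}\label{eq:class}
a(0)=1-v,\qquad a'(0)=v,\qquad a(y)\to1\ \text{ and }\ a'(y)\sim ve^{-y}\ \text{ as } y\to\infty .
\end{equation}
The answer is exactly three. In Section~\ref{sec:three} we show that every $a\in\cA$ obeys (\ref{eq:BGS}), and that for small $t$ it obeys [B] up to the end of the third region, which lies at
\[
x=6\abs{\log t}+\log(3/2)+o(1).
\]
In Section~\ref{sec:beyond} we introduce the \textit{thin} members of $\cA$, and show that for them [B] fails, for all small $t$, immediately past this point and again in each fixed later region. In Section~\ref{sec:all} we show that for a thin function [B] fails at every $t>0$, at arbitrarily large $x$. We also show that thin functions approximate (\ref{eq:geo}) and its derivative within any prescribed error, and that failure at every $t>0$ is generic in $\cA$. Section~\ref{sec:disc} discusses what this means for (\ref{eq:geo}) itself.

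\section{THE FIRST THREE REGIONS}\label{sec:three}

Throughout the paper $a\in\cA$ and $\ell=\abs{\log t}$. Constants, and the meaning of ``small $t$,'' may depend on $a$. We write $f\asymp g$ when $f/g$ lies between two positive constants. The function $F(x,t)=e^tP(x,t)$ satisfies
\begin{equation}\label{eq:DP}
F(x,t)=1+\int_0^tG(x,s)\,ds,\qquad G(x,t)=\max_{0\le y\le x}a(y)F(x-y,t).
\end{equation}
Bartroff et al.\ (2010a, Theorems 1.1 and 1.2) proved that if $a$ is increasing, uniformly continuous and log-concave, then (\ref{eq:DP}) has a unique solution with $P$ bounded, that this solution is continuous, and that [A] holds. Clearly $1\le F\le e^t$, $F$ is nondecreasing in $x$, and $G\le F$.

If $y$ is an optimal salvo we call $x-y$ an optimal \textit{reserve}. The largest optimal reserve is $Z(x,t)=x-K(x,t)$. Given a state $(x,t)$, define its \textit{chain} by
\begin{equation}\label{eq:chain}
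x_0=x,\qquad x_{i+1}=Z(x_i,t),
\end{equation}
and its \textit{depth} as the least $n$ with $x_n=0$. The depth is the number of enemies, arriving in immediate succession, that would exhaust the ammunition. By Lemma~\ref{lem:basic} it is finite and nondecreasing in $x$ and $t$. The $j$th region is the set of states of depth $j$, and its right boundary is
\[
b_j(t)=\sup\{x:(x,t)\text{ has depth at most }j\}.
\]

\begin{theorem}\label{thm:three}
Let $a\in\cA$.
\begin{enumerate}
\item[(i)] For fixed $j\ge1$, as $t\to0$ we have $b_j(t)=\binom{j+1}{2}\ell+O(1)$, and
\[
K(x,t)=x/j+(j-1)\ell/2+O(1)
\]
uniformly over states of depth $j$. Moreover,
\begin{equation}\label{eq:b123}
b_1(t)=\ell+o(1),\qquad b_2(t)=3\ell+o(1),\qquad b_3(t)=6\ell+\log(3/2)+o(1).
\end{equation}
\item[(ii)] For all sufficiently small $t$, $K(\cdot,t)$ is nondecreasing on $[0,b_3(t))$.
\end{enumerate}
\end{theorem}

Part (i) says that the small time description of $K$ given by Bartroff et al.\ (2010b) is shared by the whole class $\cA$, and its proof follows their induction on the regions. Part (ii) rests on the log-concavity of $F(\cdot,t)$ in the first two regions. We first collect some facts that hold for all $t$.

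\subsection{The Marginal Value of Ammunition}

Let $m=a'/a$, with $m(0)=\infty$ if $v=1$. This function decreases strictly to $0$; let $\kappa$ be its inverse. By (\ref{eq:class}), $y+\log a'(y)$ is bounded and uniformly continuous, and $\kappa(q)=\log(v/q)+o(1)$ as $q\to0$. There is a constant $L$ such that, for $0<y<y'$,
\begin{equation}\label{eq:m}
\frac1{m(y')}-\frac1{m(y)}\ge y'-y,\qquad \log m(y)-\log m(y')\ge y'-y-L .
\end{equation}
The first inequality uses only that $a$ is positive, strictly increasing and concave. It shows that $\kappa$ is locally Lipschitz, with $\abs{\kappa'(q)}\le q^{-2}$.

\begin{lemma}\label{lem:basic}
\begin{enumerate}
\item[(a)] For each $T>0$ there is $k>0$ such that every optimal salvo at a state $(x,t)$ with $t\le T$ is at least $\min(x,k)$.
\item[(b)] Every optimal reserve at $(x,t)$ is at most every optimal reserve at $(x',t)$ for $x'>x$, and at $(x,t')$ for $t'>t$.
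\item[(c)] The function $p=F_x/F$ exists, is continuous, and is less than $m(0)$. It is locally Lipschitz in $t$, and for $x>0$ and almost every $t$,
\begin{equation}\label{eq:pt}
p_t=(G/F)[m(K)-p],\qquad e^{-2t}a'(K)\le p_t\le a'(K).
\end{equation}
\item[(d)] For $x>0$ we have $m(K(x,t))\ge p(Z(x,t),t)$, with equality if $Z(x,t)>0$.
\end{enumerate}
\end{lemma}

\begin{proof}
A bomber holding $x$ can imitate the optimal rule for $x+h$ until it runs out, and its salvos then fall short by at most $h$ in total. Hence $F(x+h,t)-F(x,t)\le ve^th$ and, if $v<1$,
\[
F(x+h,t)-1\le e^{m(0)h}[F(x,t)-1].
\]
So for $t\le T$ the function $\log F(\cdot,t)$ has a Lipschitz constant $\Lambda<m(0)$, namely $e^T$ if $v=1$ and $m(0)(1-e^{-T})$ otherwise. This gives (a) with $k=\kappa(\Lambda)$.

The assertion about $x$ in (b) follows from strict concavity of $\log a$, by multiplying the two optimality inequalities. Thus for fixed $s$ the optimal salvo is unique for all but countably many $x$. Where it is unique, the envelope theorem gives
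\begin{equation}\label{eq:env}
G_x(x,s)=a'(K)F(Z,s)=m(K)G(x,s).
\end{equation}
Since $G(\cdot,s)$ is Lipschitz, Fubini's theorem shows that $\log F(\cdot,t)$ is an indefinite integral of
\[
p(x,t):=\frac1{F(x,t)}\int_0^ta'(K(x,s))F(Z(x,s),s)\,ds .
\]
Differentiating in $t$ gives the equation in (\ref{eq:pt}). By [A] we have $pF\le m(K)(F-1)$, so $m(K)/F\le m(K)-p\le m(K)$. Together with $a'(K)\le m(K)G\le a'(K)F$, this gives the bounds in (\ref{eq:pt}). In particular $F(z',t)/F(z,t)$ is strictly increasing in $t$ when $z'>z$, which proves the rest of (b).

For fixed $x$ the optimal salvo is therefore unique, and $K(\cdot,s)$ is continuous at $x$, for all but countably many $s$. By dominated convergence $p$ is continuous, which completes (c). Part (d) is the first order condition in (\ref{eq:DP}).
\end{proof}

By (\ref{eq:pt}) and [A],
\begin{equation}\label{eq:pint}
e^{-2t}\int_0^ta'(K(x,s))\,ds\le p(x,t)\le\int_0^ta'(K(x,s))\,ds\le t\,a'(K(x,t))\le vt .
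\end{equation}
For $t>0$ define
\[
\Psi(z,t)=z+\kappa(p(z,t)).
\]
Part (d) then says that $x\le\Psi(Z(x,t),t)$, with equality if $Z(x,t)>0$. In the spend-it-all region we have, as in Bartroff (2011),
\begin{equation}\label{eq:R1}
F(z,s)=1+A(s)a(z)\quad\text{for } z\le b_1(s),\qquad\text{where } A(s)=\int_0^sF(0,s')\,ds' .
\end{equation}

Log-concavity of $F(\cdot,t)$ would mean that $p$ is nonincreasing in $x$. The next lemma shows that this always holds up to a shift in time. We write $D^+$ for the upper right derivative in $x$.

\begin{lemma}\label{lem:shift}
Let $\tau(t)=e^{2t}-1-2t$. For each $T>0$ and all sufficiently small $h>0$,
\begin{equation}\label{eq:shift}
p(x+h,t)\le p(x,t+h\tau(t))\qquad\text{for all } x\ge0,\ t\le T .
\end{equation}
Consequently $D^+p(x,t)\le\tau(t)\,a'(K(x,t))$.
\end{lemma}

\begin{proof}
Take $k$ from Lemma~\ref{lem:basic} for the horizon $T+1$. Let $h\le k/2$ be so small that $h(2T+\tau(T))\le1$ and $m(y-h)\le2m(y)$ for all $y\ge k$. Put $\phi=\phi(t)=t+h\tau(t)$. If $Z(x+h,t)=0$, then $F(\cdot,t)$ is concave on $[0,x+h]$ by (\ref{eq:R1}), and (\ref{eq:shift}) holds. This covers $x+h\le k$.

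Assume (\ref{eq:shift}) for $x+h\le nk$, and let $x+h\le(n+1)k$. By continuity we may take $x>0$. Let $t_0=\sup\{t\le T:Z(x+h,t)=0\}$, so that (\ref{eq:shift}) holds for $t\le t_0$. For $t>t_0$, let subscripts $1$ and $2$ denote values at $(x+h,t)$ and $(x,\phi)$. Then $K_1\ge k$. If $K_1<K_2$, integrating the inductive hypothesis over $[x-K_2,x-K_1]$ gives
\[
\frac{F(x-K_1,\phi)}{F(x-K_2,\phi)}\ge\frac{F(x+h-K_1,t)}{F(x+h-K_2,t)}\ge\frac{a(K_2)}{a(K_1)} .
\]
This makes $K_1$ optimal at $(x,\phi)$, contrary to the minimality of $K_2$. Hence $m(K_1)\le m(K_2)$.

Let $r=G/F$. Since $m(K_1)=p(Z_1,t)\le t$ and $F(x,\phi)\le e^{\phi-t}F(x,t)$, we have
\[
\frac{r_1}{r_2}\le\frac{G(x+h,t)}{G(x,t)}e^{h\tau}\le\frac{a(K_1)}{a(K_1-h)}e^{h\tau}\le e^{h(2t+\tau)}\le1+h(4t+2\tau)=\phi'(t).
\]
By (\ref{eq:pt}), for almost every $t>t_0$,
\[
\frac{d}{dt}(p_2-p_1)=\phi'r_2[m(K_2)-p_2]-r_1[m(K_1)-p_1]\ge-r_1(p_2-p_1).
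\]
So $p_2-p_1$ stays nonnegative, which completes the induction. The last assertion follows from (\ref{eq:shift}) and (\ref{eq:pt}), because $K(x,\cdot)$, being the smallest optimal salvo and nonincreasing, is right continuous.
\end{proof}

\subsection{Proof of Theorem \ref{thm:three}}

We use Lemmas~\ref{lem:small} and \ref{lem:second} below. The formula for $K$ is immediate from (\ref{eq:xi}). By the same formula, states of depth at most $j$ have $x\le\binom{j+1}2\ell+O(1)$. A state of greater depth has a state of depth $j+1$ in its chain, so it has $x\ge\binom{j+1}2\ell-O(1)$. This gives the estimate of $b_j$.

If $x<b_{j+1}$, then $Z(x,t)\le b_j$ and $x\le\Psi(Z(x,t),t)$. If $x>b_{j+1}$, then $Z(x,t)\ge b_j$ and $x=\Psi(Z(x,t),t)$. By (\ref{eq:Psimono}), with $b_0=0$,
\[
b_{j+1}=b_j+\log\frac{v}{p(b_j,t)}+o(1).
\]
By (\ref{eq:pint}), $p(0,t)\sim vt$, so $b_1=\ell+o(1)$. Then $p(b_1,t)\sim ta'(b_1)\sim vt^2$, so $b_2=3\ell+o(1)$.

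Now take $x<b_2$ with $x=3\ell+o(1)$, fix $\theta\in(0,1)$, and let $s\in[\theta t,t]$. At $(x,s)$ we have $0<Z\le b_1(t)$, so $a'(K)\sim p(Z,s)\sim sa'(Z)$. Thus $K-Z=\ell+O(1)$, both $K$ and $Z$ tend to infinity, and
\[
a'(K)^2\sim sa'(K)a'(Z)\sim v^2st^3 .
\]
Insert this in (\ref{eq:pint}), use [A] for $s<\theta t$, and let $\theta\to0$. We get $p(b_2,t)\sim\frac23vt^3$, which completes (\ref{eq:b123}).

For (ii), take $x<b_2(t)$ with $Z=Z(x,t)>0$, and put $\mu=ve^{-K(x,t)}$. The following estimates are uniform in $x$, because $K(x,t)\ge\kappa(vt)\to\infty$. We have $\mu\sim ta'(Z)$, and the function $S$ of Lemma~\ref{lem:second} satisfies
\begin{equation}\label{eq:Sasym}
S(x,t)\sim\mu^4\int_0^Z\frac{e^{-4(Z-z)}}{a'(z)}\,dz\le\frac{\mu^4(1-e^{-4Z})}{4a'(Z)} .
\end{equation}
For $s\le t$ there are two lower bounds on $a'(K(x,s))$:
\[
a'(K(x,s))\ge a'(x)\sim\mu e^{-Z},\qquad a'(K(x,s))\sim m(K(x,s))\ge p(Z,s)\sim\mu s/t .
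\]
The second uses $Z(x,s)\le Z$ and the concavity in (\ref{eq:R1}). So (\ref{eq:pint}) gives
\[
p(x,t)\ge(1-o(1))\,\mu t\int_0^1\max(e^{-Z},\theta)\,d\theta=(1-o(1))\frac{\mu^2(1+e^{-2Z})}{2a'(Z)} .
\]
Therefore
\[
S(x,t)/p(x,t)^2\le(1+o(1))\,a'(Z)\tanh Z .
\]
The supremum of $a'(Z)\tanh Z$ over $Z\ge0$ is less than $1$, and $S=0$ where $Z=0$. Hence $S\le p^2$ on $[0,b_2(t))$ for small $t$. Lemma~\ref{lem:second} now gives $D^+F_x\le p^2$, so $D^+p\le p^2/F-p^2\le0$. Thus $p(\cdot,t)$ is nonincreasing on $[0,b_2(t)]$.

Suppose that $x<x'<b_3(t)$ and $K(x',t)<K(x,t)$. Then $Z(x,t)<Z(x',t)\le b_2(t)$, and
\[
m(K(x',t))=p(Z(x',t),t)\le p(Z(x,t),t)\le m(K(x,t)).
\]
This is impossible because $m$ is strictly decreasing. \qed

\begin{lemma}\label{lem:small}
\begin{enumerate}
\item[(a)] Fix $j$. Uniformly over states of depth at most $j$ with $t$ small,
\begin{equation}\label{eq:small}
p\asymp t\,a'(K),\qquad D^+\log p\le Ct,\qquad (\log p)_t\le C/t .
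\end{equation}
If the chain (\ref{eq:chain}) has depth $n\in\{1,\dots,j\}$ and $\zeta=x_{n-1}$, then $0<\zeta\le\ell+o(1)$, and for $0\le i<n$,
\begin{equation}\label{eq:xi}
x_i=(n-i)\zeta+\binom{n-i}{2}\ell+O(1),\qquad p(x_i,t)\asymp t^{n-i}e^{-\zeta}.
\end{equation}
\item[(b)] Fix $M$. For small $t$ the states in $[0,M\ell]\times(0,t]$ have bounded depth, and
\begin{equation}\label{eq:Psimono}
\Psi(z',t)\ge\Psi(z,t)-o(1)\qquad\text{uniformly for } 0\le z\le z'\le M\ell .
\end{equation}
For every $\theta>0$ there is $\theta'\in(0,1)$ such that, for small $t$ and $z,z'\in[0,M\ell]$,
\begin{equation}\label{eq:Psicont}
\abs{\Psi(z',s)-\Psi(z,t)}<\theta\qquad\text{if } \abs{z'-z}\le\theta'\text{ and }(1-\theta')t\le s\le t .
\end{equation}
\end{enumerate}
\end{lemma}

\begin{proof}
By (\ref{eq:pt}), (\ref{eq:pint}) and Lemma~\ref{lem:shift}, all of (\ref{eq:small}) follows from a bound $a'(K)\le C_jp/t$. For $j=1$ this bound is immediate from (\ref{eq:pint}).

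Assume it for $j$, and let $(x,t)$ have depth $j+1$. Let subscripts $1$ and $2$ denote values at $(x,t/2)$ and $(x,t)$, and put $\Delta=K_1-K_2=Z_2-Z_1\ge0$. All states in $[0,Z_2]\times(0,t]$ have depth at most $j$. So if $\Delta>0$ and $t$ is small,
\[
m(K_2)=p(Z_2,t)\le2^{C_j}p(Z_2,t/2)\le2^{C_j}e^{\Delta/2}p(Z_1,t/2)\le2^{C_j}e^{\Delta/2}m(K_1).
\]
By (\ref{eq:m}), $\Delta$ is bounded. Hence $p(x,t)\ge e^{-2t}(t/2)a'(K_1)\ge c\,ta'(K_2)$, which completes the induction.

Next, $\zeta\le\Psi(0,t)=\ell+o(1)$. For $i\le n-2$ we have $m(K(x_i,t))=p(x_{i+1},t)\asymp ta'(K(x_{i+1},t))$, so $K(x_i,t)=K(x_{i+1},t)+\ell+O(1)$. This gives (\ref{eq:xi}).

For (b), at times up to $t$ a salvo that leaves a positive reserve is at least $\kappa(vt)=\ell+o(1)$. So the depth is bounded and (\ref{eq:small}) applies. Since
\[
\Psi(z,s)=z+\log(v/p(z,s))+o(1),
\]
we obtain (\ref{eq:Psimono}). For (\ref{eq:Psicont}) it remains only to bound the decrease of $p$ in $z$. Let $\varpi$ be the modulus of continuity of $\log a'$. As $K(z+h,\cdot)\le K(z,\cdot)+h$, (\ref{eq:pint}) gives $p(z+h,s)\ge e^{-2s-\varpi(h)}p(z,s)$.
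\end{proof}

\begin{lemma}\label{lem:second}
For $x<b_2(t)$ let
\[
S(x,t)=\int_0^{Z(x,t)}\frac{G(x,s)\,m(x-z)^4}{p_t(z,s)}\,dz,
\]
where $s=s(x,z)\in(0,t]$ is the solution of $p(z,s)=m(x-z)$. Then for $0\le x'<x''<b_2(t)$,
\begin{equation}\label{eq:second}
F_x(x'',t)-F_x(x',t)\le\int_{x'}^{x''}S(x,t)\,dx .
\end{equation}
\end{lemma}

\begin{proof}
Fix $s\in(0,t]$. For $x<b_2(t)$ all optimal reserves at $(x,s)$ lie in $[0,b_1(t)]$, where $F(\cdot,s)$ is concave and strictly increasing by (\ref{eq:R1}). On that interval $p(\cdot,s)$ is strictly decreasing, and as in (\ref{eq:m}) its inverse $\xi$ is Lipschitz with $\abs{\xi'(q)}\le q^{-2}$. So the optimal reserve is unique and $G_x(\cdot,s)$ is continuous.

For $x\le\Psi(0,s)$ we have $G(x,s)=a(x)F(0,s)$, so $G_x$ is nonincreasing there. Larger $x$ are parametrized by $x=\kappa(q)+\xi(q)$, with $G_x=qG$. Put
\[
\phi_1=q^2\abs{\kappa'(q)},\qquad\phi_2=q^2\abs{\xi'(q)},
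\]
both in $[0,1]$. Then $dG_x/dq=G(1-\phi_1-\phi_2)$, and $q$ decreases as $x$ increases. So the increment of $G_x$ over an interval of such $x$ is
\begin{equation}\label{eq:phi}
\int G\,(\phi_1+\phi_2-1)\,dq\le\int G\,\phi_1\phi_2\,dq=\int G\,q^4\abs{\kappa'(q)}\,dz,
\end{equation}
the integrals being over the corresponding intervals of $q$ and of $z=\xi(q)$.

Integrate over $s$, and for fixed $z$ substitute $x=\Psi(z,s)$. Then $q=m(x-z)$ and $\abs{dx}=\abs{\kappa'(q)}p_t(z,s)\,ds$, and the condition $s\le t$ becomes $z\le Z(x,t)$. This yields (\ref{eq:second}).
\end{proof}

\section{FAILURE OF MONOTONICITY BEYOND THE THIRD REGION}\label{sec:beyond}

Call $a\in\cA$ \textit{thin} if there is a closed set $N\subset[0,\infty)$ containing $0$ such that $a$ is affine on every interval disjoint from $N$, and every sumset
\[
N_n=N+\dots+N\qquad(n\text{ terms})
\]
has Lebesgue measure zero. The sets $N_n$ are closed and increase with $n$. Thin functions are constructed in Theorem~\ref{thm:generic}.

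\begin{theorem}\label{thm:beyond}
Let $a\in\cA$ be thin, and fix $\eta>0$ and $M>6$. There is a constant $C$ such that, for all sufficiently small $t$, the function $K(\cdot,t)$ fails to be nondecreasing on $[x,x+\eta]$ whenever
\[
b_3(t)\le x\le M\ell\qquad\text{and}\qquad\abs{x-10\ell}\ge C .
\]
In particular, as $t\to0$,
\begin{equation}\label{eq:sharp}
\sup\{x:K(\cdot,t)\text{ is nondecreasing on }[0,x]\}=6\abs{\log t}+\log(3/2)+o(1).
\end{equation}
\end{theorem}

So neither the factor $6$ nor the constant $\log(3/2)$ in Theorem~\ref{thm:three} can be improved over $\cA$. We make no claim about the window of bounded length around $10\ell$, the end of the fourth region.

The idea of the proof is as follows. When $a$ is thin, all the concavity of $F(\cdot,t)$ lies on a null set, and off that set $F(\cdot,t)$ is locally convex. Log-concavity requires $F_{xx}\le Fp^2$. Early in the second region $F_{xx}$ and $p^2$ both have order $t^4$, and the requirement is met. Passing to the next region multiplies $p^2$ by about $t^2$, but multiplies the average of $F_{xx}$ by at least a constant times $t$. So log-concavity fails in the third region, and [B] fails in the fourth.

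\subsection{Proof of Theorem \ref{thm:beyond}}

By Lemma~\ref{lem:convex} below, $F_{xx}(\cdot,t)$ exists and is nonnegative almost everywhere. For an interval $J$ put
\[
V(J,t)=\int_JF_{xx}(x,t)\,dx .
\]
Suppose that $K(\cdot,t)$ is nondecreasing on $I=[x,x+\eta]$, where $b_3(t)\le x\le M\ell$. We must show that $x=10\ell+O(1)$. Form the chain (\ref{eq:chain}) starting from $x_0=x+\eta/2$. Its depth $n$ is bounded and is at least $4$. Let $\zeta=x_{n-1}$ and $J_i(\theta)=[x_i-\theta,x_i+\theta]$.

We claim that for each $\theta\in(0,1)$ there are $c,\delta\in(0,1)$, not depending on $x$, such that for small $t$
\begin{equation}\label{eq:claim}
V(J_i(\theta),(1-\delta)t)\ge c\,t^{n-i+2}e^{-3\zeta},\qquad1\le i\le n-2 .
\end{equation}
Since $V$ is nondecreasing in time, $\delta$ may always be decreased. We use induction on $n-i$.

For $i=n-2$ take $\delta=\theta/20$ and $t'=(1-\delta)t$. We have $x_i\in[b_1(t),b_2(t)]$. By (\ref{eq:b123}), $J_i(\theta)$ therefore contains an interval of length $\theta/2$ inside $(b_1(t')+\theta/4,\,b_2(t'))$. On this interval the reserve $Z=Z(\cdot,t')$ is bounded away from $0$, by (\ref{eq:Psicont}) and $b_1(t')=\Psi(0,t')+o(1)$. Also $Z=\zeta+O(1)$ by (\ref{eq:xi}). Lemma~\ref{lem:convex}(c) and (\ref{eq:Sasym}) then give, almost everywhere on the interval,
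\[
F_{xx}(\cdot,t')=S(\cdot,t')\asymp(te^{-Z})^4e^{Z}\asymp t^4e^{-3\zeta}.
\]

Now let $i<n-2$. Take $\theta'$ from (\ref{eq:Psicont}), and let $\delta'\le\theta'$ be given by the claim for $i+1$ and $\theta'$. Apply Lemma~\ref{lem:transport} below with
\[
E=J_{i+1}(\theta'),\quad J=J_i(\theta),\quad t_1=(1-\delta')t,\quad t_2=(1-\delta'/2)t,\quad\eps=C't,
\]
where $C'$ is a large constant. Condition (i) of that lemma holds by (\ref{eq:Psicont}) and (\ref{eq:pint}), since $\Psi(x_{i+1},t)=x_i$. Condition (ii) holds by (\ref{eq:small}). Also by (\ref{eq:small}), the left side of condition (iii) is $O(t^2)$, while its right side is $\delta't/2$. The lemma gives (\ref{eq:claim}) for $i$, with $\delta=\delta'/2$.

Since $\Psi(Z(x',t),t)=x'$ on $I$, (\ref{eq:Psicont}) shows that the reserves at the two ends of $I$ lie at distance more than some fixed $\theta>0$ from $x_1$. By Lemma~\ref{lem:convex}(d), $F_{xx}\le e^tp^2$ almost everywhere on $J_1(\theta)$. On that interval $p\asymp t^{n-1}e^{-\zeta}$, by (\ref{eq:xi}) and (\ref{eq:Psicont}). Comparing with (\ref{eq:claim}),
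\[
c\,t^{n+1}e^{-3\zeta}\le V(J_1(\theta),t)\le C\,t^{2n-2}e^{-2\zeta}.
\]
Thus $\zeta\ge(n-3)\ell-O(1)$. But $\zeta\le\ell+o(1)$ and $n\ge4$, so $n=4$ and $\zeta=\ell+O(1)$. By (\ref{eq:xi}), $x=10\ell+O(1)$, as required. Taking $x=b_3(t)$ with $\eta$ arbitrary, and using Theorem~\ref{thm:three}, gives (\ref{eq:sharp}). \qed

\bigskip

The two remaining lemmas use a standard fact: the derivative of a locally Lipschitz function vanishes almost everywhere on the preimage of a null set. We fix a horizon $T$ at least as large as all times considered, with $k$ as in Lemma~\ref{lem:basic}. A \textit{gap} is an open interval contained in $(0,nk)\setminus N_n$ for some $n$. Almost every $x$ lies in a gap.

\begin{lemma}\label{lem:convex}
Let $a$ be thin and $t\le T$.
\begin{enumerate}
\item[(a)] $F(\cdot,t)$ and $G(\cdot,t)$ are convex on every gap.
\item[(b)] $V(J,t)$ is nondecreasing in $t$, and $V(J,t)\ge\int_0^t\int_JG_{xx}(x,s)\,dx\,ds$. Also, for $x'<x''$,
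\[
F_x(x'',t)-F_x(x',t)\le V([x',x''],t).
\]
\item[(c)] $F_{xx}(x,t)=S(x,t)$ for almost every $x<b_2(t)$.
\item[(d)] If $K(\cdot,t)$ is nondecreasing and $Z(\cdot,t)>0$ on an interval $I$, then $Z(I,t)$ is an interval, and $F_{xx}\le e^tp^2$ almost everywhere on it.
\end{enumerate}
\end{lemma}

\begin{proof}
(a) We use induction on $n$. On $(0,k)\setminus N$ the function $G=a(\cdot)F(0,t)$ is locally affine, and hence so is $F$. Let $x\in(0,(n+1)k)\setminus N_{n+1}$, and write $x=K+Z$. Either $K\notin N$, or $Z\in(0,nk)\setminus N_n$. In these two cases use, respectively,
\[
G(x+h,t)\ge a(K+h)F(Z,t),\qquad G(x+h,t)\ge a(K)F(Z+h,t).
\]
The right side is convex in $h$ near $0$, and equality holds at $h=0$. So $G(\cdot,t)$ has a local supporting line at every point of the gap. A continuous function with this property is convex, and (\ref{eq:DP}) transfers convexity to $F$.

(b) The first two assertions follow from (a), (\ref{eq:DP}) and Fatou's lemma. By Lemma~\ref{lem:shift}, $F_x(x,t)-Cx$ is nonincreasing in $x$ for some $C$. The increment of a nonincreasing function is at most the integral of its derivative, which gives the third.

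(c) In the proof of Lemma~\ref{lem:second}, $\phi_1=1$ where $\kappa(q)\notin N$, and $\phi_1=0$ almost everywhere else. By (\ref{eq:R1}) the same holds for $\phi_2$ and $\xi$. On a gap, convexity of $G$ forces $\phi_1+\phi_2\ge1$ almost everywhere, so (\ref{eq:phi}) is an equality. On the part of the gap where $x\le\Psi(0,s)$, $G(\cdot,s)$ is affine. Hence (\ref{eq:second}) is an equality within each gap.

(d) On $I$ both $K$ and $Z$ are nondecreasing and their sum is $x$, so $Z$ is continuous. Since $p(Z,t)=m(K)$, the function $p(\cdot,t)$ is nonincreasing on $Z(I,t)$. Hence $F_{xx}\le Fp^2$ almost everywhere there.
\end{proof}

The next lemma carries convexity from a reserve $z$ to the stock $\Psi(z,s)$. The difficulty is that once [B] fails, $Z(\cdot,s)$ may jump over $z$. We show that this can happen only for a small set of times.

\begin{lemma}\label{lem:transport}
Let $a$ be thin. There are constants $\eps_0,C_0>0$ with the following property. Let $E,J\subset[0,\infty)$ be intervals and $0<t_1<t_2$. Suppose that for each $z\in E$ there is $\eps\in(0,\eps_0]$ such that, for all $s\in[t_1,t_2]$,
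\begin{enumerate}
\item[(i)] $\Psi(z,s)\in J$ and $p(z,s)<\eps$;
\item[(ii)] $[\log p(z',s)-\log p(z,s)]/(z'-z)\le\eps$ for all $z'\in[0,\Psi(z,s)]$ other than $z$;
\item[(iii)] $C_0\,\eps\,t_2e^{2t_2}\{1+\log[p(z,t_2)/p(z,t_1)]\}\le t_2-t_1$.
\end{enumerate}
Then $V(J,t_2)\ge\frac14(t_2-t_1)V(E,t_1)$.
\end{lemma}

\begin{proof}
Choose $\eps_0<\min(1/2,m(0))$ with $a(\kappa(\eps_0))\ge1/2$, and let $C_0=4(1+3L)$. Call $(z,s)\in E\times[t_1,t_2]$ \textit{good} if $y=\kappa(p(z,s))$ lies in $N$ and is an optimal salvo at $(z+y,s)$. The good set is relatively closed. We first show that for each $z\in E$ the good times make up at least half of $[t_1,t_2]$.

Fix $z$ and its $\eps$. Let $\chi(\lambda)=\kappa(e^{-\lambda})$, which is continuous and increasing. Call $\lambda$ \textit{regular} if
\[
\eps\abs{\chi(\lambda')-\chi(\lambda)}\le\abs{\lambda'-\lambda}\qquad\text{for all $\lambda'$ in the domain of $\chi$.}
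\]
By (\ref{eq:m}), $\abs{\chi(\lambda')-\chi(\lambda)}\le\abs{\lambda'-\lambda}+L$, so a violation requires $\abs{\lambda'-\lambda}<L$. On the $L$-neighborhood of an interval of length $\Lambda$, $\chi$ increases by at most $\Lambda+3L$. By the rising sun lemma of F.~Riesz, the points of that neighborhood at which a chord of slope greater than $1/\eps$ begins have measure at most $\eps(\Lambda+3L)$, and the same holds for the points at which one ends. So the irregular points of the interval have measure at most $2\eps(\Lambda+3L)$. By (\ref{eq:pt}) and (\ref{eq:pint}), $\log p(z,s)$ increases in $s$ at rate at least $e^{-2t_2}/t_2$. Condition (iii) thus implies that $-\log p(z,s)$ is regular for at least half of the times.

Let $s$ be such a time, and put $q=p(z,s)$, $y=\kappa(q)$ and $x=z+y$. Regularity says that $\abs{\log m(y')-\log q}\ge\eps\abs{y'-y}$ for all $y'>0$. If $y\notin N$, then $(\log m)'(y)=-q$, which contradicts $q<\eps$. So $y\in N$. For $z<z'<x$, condition (ii) gives
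\[
\log p(z',s)\le\log q+\eps(z'-z)\le\log m(x-z'),
\]
and both inequalities are reversed for $z'<z$. Hence $z$ maximizes $a(x-z')F(z',s)$ over $z'$, and $(z,s)$ is good.

Now fix $s$, and let $E_s$ be the set of $z$ for which $(z,s)$ is good. On each gap $F_x(\cdot,s)$ is nondecreasing with bounded upper right derivative, so $\kappa(p(\cdot,s))$ is locally Lipschitz there. This function maps $E_s$ into the null set $N$, so $\Psi_z=1$ almost everywhere on $E_s$. It follows that only a null part of $E_s$ is mapped by $\Psi(\cdot,s)$ into any given null set.

Thus for almost every $z\in E_s$, at the point $x=\Psi(z,s)$ the optimal salvo $y$ is unique and $G(\cdot,s)$ has a second order Taylor expansion. Uniqueness makes $\Psi(\cdot,s)$ one-to-one on these $z$. The inequality $G(x+h,s)\ge a(y)F(z+h,s)$, with equality at $h=0$, gives $G_{xx}(x,s)\ge\frac12F_{xx}(z,s)$ for almost all of them. By a change of variables and Lemma~\ref{lem:convex}(b),
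\[
\int_JG_{xx}(x,s)\,dx\ge\frac12\int_{E_s}F_{xx}(z,s)\,dz\ge\frac12\int_{E_s}F_{xx}(z,t_1)\,dz .
\]
Integrate over $s\in[t_1,t_2]$, and apply Fubini's theorem and Lemma~\ref{lem:convex}(b) again.
\end{proof}

\section{FAILURE AT EVERY TIME}\label{sec:all}

For thin functions the failure of [B] is not limited to short flights.

\begin{theorem}\label{thm:all}
If $a\in\cA$ is thin, then for every $t>0$ and every $X$, the function $K(\cdot,t)$ fails to be nondecreasing on $[X,\infty)$.
\end{theorem}

To say how common this is, give $\cA$ the complete metric
\[
d(a,\bar a)=\sup_{y\ge0}\abs{\log a'(y)-\log\bar a'(y)} .
\]

\begin{theorem}\label{thm:generic}
\begin{enumerate}
\item[(i)] Let $\bar a\in\cA$, and let $\eps(y)$ be positive and continuous on $[0,\infty)$. There is a thin $a\in\cA$, with $a'$ locally H\"older continuous of every order less than $1$, such that
\[
\abs{a(y)-\bar a(y)}+\abs{a'(y)-\bar a'(y)}\le\eps(y)\qquad\text{for all } y\ge0 .
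\]
\item[(ii)] Let $0<t_1<t_2<\infty$. The functions for which [B] fails at every $t\in[t_1,t_2]$ include an open dense subset of $\cA$. Among them are infinitely differentiable functions with $a''<0$ that are arbitrarily close to (\ref{eq:geo}) in the metric $d$.
\item[(iii)] The functions for which [B] fails at every $t>0$ include a dense $G_\delta$ subset of $\cA$.
\end{enumerate}
\end{theorem}

The proof of Theorem~\ref{thm:all} replaces the small parameter $t$ by a large number of steps. Carrying convexity through $i$ steps in a fixed time costs a factor of roughly $1/i!$, while $p^2$ falls by a factor of roughly $1/(i!)^2$.

\subsection{Proof of Theorem \ref{thm:all}}

Fix $t$, take $T=t$ in the definition of gaps, and let $\omega(x)=\sqrt{x\log x}$. Suppose that $K(\cdot,t)$ is nondecreasing on a half-line. Since $x\le\Psi(Z(x,t),t)$ and $\Psi$ is continuous, $Z(x,t)\to\infty$ as $x\to\infty$. So by Lemma~\ref{lem:convex}(d),
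\begin{equation}\label{eq:hyp}
F_{xx}(x,t)\le e^tp(x,t)^2\qquad\text{for almost all large } x .
\end{equation}
By Lemma~\ref{lem:convex}(b) and Lemma~\ref{lem:large} below, uniformly for $s\in[t/2,t]$,
\begin{equation}\label{eq:flat}
D^+\log p(x,s)\le\frac{e^tp(x,t)^2}{p(x,s)}=e^{-(1+o(1))\omega(x)} .
\end{equation}

Let $y_i=\frac25i^2\log i$. Then
\[
y_{i+1}-y_i\sim\tfrac45\,i\log i,\qquad\omega(y_i)\sim\tfrac2{\sqrt5}\,i\log i .
\]
For a large $i_0$, define $t_{i_0}=t/2$ and $t_{i+1}=t_i+i^{-3/2}$, so that all $t_i\le t$. For $i\ge i_0$ we apply Lemma~\ref{lem:transport} on $[t_i,t_{i+1}]$, with $E=[y_i,\infty)$, $J=[y_{i+1},\infty)$ and $\eps=z^{-3}$. Its conditions hold if $i_0$ is large, for the following reasons.

Condition (i) holds by Lemma~\ref{lem:large}, since $\Psi(z,s)=z+(1+o(1))\omega(z)$ and $2/\sqrt5>4/5$. Condition (ii) holds for $z'\ge z/2$ by (\ref{eq:flat}). For $z'<z/2$ it holds because $p(z',s)\ge p(z,s)$, by Lemma~\ref{lem:large} and the positivity and continuity of $p$. The left side of condition (iii) is $O(z^{-3}\omega(z))$, which is less than $1/y_i\le i^{-3/2}$.

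Hence $V_i=V([y_i,\infty),t_i)$ satisfies $V_{i+1}\ge\frac14i^{-3/2}V_i$. On the other hand, (\ref{eq:hyp}) and Lemma~\ref{lem:large} give $V_i\le e^{-(2+o(1))\omega(y_i)}$. Therefore
\[
V_{i_0}\le4^i(i!)^{3/2}V_i\le\exp\left\{\left(\tfrac32-\tfrac4{\sqrt5}+o(1)\right)i\log i\right\}\to0,
\]
and so $V_{i_0}=0$.

It remains to show that this is impossible. Take a gap $I$ lying beyond both $y_{i_0}$ and $\Psi(0,t/2)$, and fix $x\in I$. By Lemma~\ref{lem:convex}(a) and (b), $F(\cdot,t/2)$ is affine on $I$. The functions $G(\cdot,s)$ are convex on $I$ and continuous in $s$, so by (\ref{eq:DP}) they are affine on $I$ for all $s\le t/2$.

If $y$ is an optimal salvo at $(x,s)$, then $G(x+h,s)\ge a(y+h)F(x-y,s)$ with equality at $h=0$, which forces $m(y)=G_x/G$. So the optimal salvo is unique, and $Z(x,\cdot)$ is continuous on $[0,t/2]$. It runs from $0$ to a positive value. Hence at some time $s$ the reserve $Z$ lies in a gap and $K=x-Z\notin N$. For small $\abs h$ we then have
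\[
G(x+2h,s)\ge[a(K)+a'(K)h]\,[F(Z,s)+F_x(Z,s)h].
\]
It follows that
\[
G(x+2h,s)+G(x-2h,s)-2G(x,s)\ge2a'(K)F_x(Z,s)h^2>0
\]
for small $h\ne0$, although $G(\cdot,s)$ is affine on $I$. \qed

\begin{lemma}\label{lem:large}
For $a\in\cA$ and fixed $t>0$, we have $-\log p(x,s)\sim\omega(x)$ as $x\to\infty$, uniformly for $s\in[t/2,t]$.
\end{lemma}

\begin{proof}
Let $j$ be the largest integer with $\binom{j+1}2\log j\le x$, so that $j\log j\sim\omega(x)$. Facing an enemy at a time $s\le t$, number it $0$, and fire $(j-i)\log j$ at enemy $i$ for $i<j$. The probability of being destroyed is at most
\[
C\sum_{i=0}^j\frac{t^i}{i!}\,j^{-(j-i)}\le Cj^{-j}e^{tj},
\]
where the term $i=j$ accounts for meeting $j$ or more further enemies. Under the optimal rule this probability is at least $1-a(K(x,s))\asymp e^{-K(x,s)}$. Hence
\begin{equation}\label{eq:Klarge}
K(x,s)\ge(1-o(1))\omega(x)\qquad\text{uniformly for } s\le t,
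\end{equation}
and (\ref{eq:pint}) gives the required upper bound on $p$.

The function $2\sqrt{x/\log x}$ is eventually concave, with derivative asymptotic to $1/\omega(x)$. By (\ref{eq:Klarge}), each optimal salvo reduces it by at least $1-o(1)$ as long as the stock remains large. Together with Lemma~\ref{lem:basic}(a), this shows that any succession of optimal salvos at times up to $t$ takes the stock from $x$ to below $k$ within $n=(2+o(1))\sqrt{x/\log x}$ steps.

Put $\delta=t/(2n+2)$, $s_i=t/2-i\delta$, $x_0=x$ and $x_{i+1}=Z(x_i,s_{i+1})$. While $x_i\ge k$, (\ref{eq:pint}) and Lemma~\ref{lem:basic}(d) give
\[
p(x_i,s_i)\ge e^{-2t}\delta\,a'(K(x_i,s_{i+1}))\ge e^{-2t}\delta\,a(k)\,p(x_{i+1},s_{i+1}).
\]
At the first $i$ with $x_i<k$ we have $p(x_i,s_i)\ge e^{-2t}\delta a'(k)$. Therefore
\[
p(x,s)\ge p(x,t/2)\ge(c/n)^{n+1}=e^{-(1+o(1))\omega(x)}.\qedhere
\]
\end{proof}

\subsection{Proof of Theorem \ref{thm:generic}}

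(i) Let $\Gamma$ be the compact set of sums $\sum_{i\ge1}\beta_i2^{-i}$ with $\beta_i\in\{0,1\}$, where $\beta_i=0$ whenever $4^n<i\le4^n+n$ for some $n$. Let $W$ be the distribution function of this sum when the free digits are independent and fair. This distribution is symmetric. It gives a dyadic interval of length $2^{-i}$ mass at most $2^{-i+O(\log^2i)}$, so $W$ is H\"older continuous of every order less than $1$.

Every point of $\Gamma$ is within $2^{-4^n-n}$ of $2^{-4^n}\mathbb Z$. Consider a sum of $j$ translated copies of $\Gamma$, each scaled by one of $1,2^{-1},\dots,2^{-l}$. It lies within $j2^{-4^n-n}$ of a translate of $2^{-4^n-l}\mathbb Z$. Its measure is thus $O(2^{-n})$ for every $n$, and so is zero.

Partition $[0,\infty)$ into compact cells, finitely many in each bounded set. On a cell where $\bar a'$ is constant, put $a'=\bar a'$. On any other cell, take the step function that drops from the left endpoint value of $\bar a'$ to the right endpoint value, at the interior point that gives it the same integral as $\bar a'$. Replace the drop by a copy of $1-W$ of the same height, centered at that point and compressed horizontally by a power of $2$ so that it fits inside the cell. By symmetry the integral is unchanged.

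This defines a continuous nonincreasing function $a'$. With $a(0)=1-v$, both $a=\bar a$ and $a'=\bar a'$ at all partition points. If the partition is fine enough, the error in (i) is at most $\min(\eps(y),e^{-2y})$, and then $a\in\cA$. Let $N$ consist of $0$ and the copies of $\Gamma$ just used. Each $N_j$ is a countable union of null sets, so $a$ is thin.

(ii) By (i), thin functions are dense. Let $a$ be thin and $t\in[t_1,t_2]$. By Theorem~\ref{thm:all} there are $x<x'$ with $K(x,t)>K(x',t)$. By Lemma~\ref{lem:basic}(b), $K(\cdot,t)$ is right continuous and the optimal salvo is unique outside a countable set. So we may assume uniqueness at $x$ and $x'$.

Replacing $a$ by $\bar a$ changes the survival probability of any rule by at most $t\sup\abs{a-\bar a}$. So the maximand in (\ref{eq:DP}) depends continuously on the survival function and on $t$, uniformly in $y$. A unique maximizer is stable under such perturbations. Hence the strict inequality persists for all nearby survival functions and times. By compactness of $[t_1,t_2]$, [B] fails at all those times throughout a neighborhood of $a$. This gives the open dense set.

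Finally, infinitely differentiable functions with $a''<0$ are dense in $\cA$. To see this, repeat the construction in (i) with a smooth, symmetric, compactly supported distribution in place of $W$, and then mix the result with a small proportion of (\ref{eq:geo}).

(iii) Apply (ii) to the intervals $[1/n,n]$, $n\ge2$, and use Baire's theorem. \qed

\section{DISCUSSION}\label{sec:disc}

The functions in $\cA$ share [A], [C], the asymptotic spend-it-all boundary, and the formula (\ref{eq:BGS}) with bounded error. All of them therefore satisfy [B] in the limiting sense of Bartroff et al.\ (2010b), and yet a generic one violates [B] at every time. An argument that applies throughout a $d$-neighborhood of (\ref{eq:geo}) cannot prove [B] for all $x$ at even one value of $t>0$. As $t\to0$, such an argument cannot get past $6\abs{\log t}+\log(3/2)+o(1)$.

The examples of Theorem~\ref{thm:generic}(i) fall just short of having a Lipschitz derivative. Two-sided bounds on the second derivative do exclude the behavior in Theorem~\ref{thm:beyond}.

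\begin{proposition}
Let $a\in\cA$, and suppose that $\log a'$ is Lipschitz with $-c_2\le(\log a')'\le-c_1<0$ almost everywhere. Then for each fixed $j$, $K(\cdot,t)$ is nondecreasing on $[0,b_j(t))$ for all sufficiently small $t$.
\end{proposition}

\begin{proof}
We show by induction that for some $\gamma_j>0$ and all small $t$, the function $e^{\gamma_jx}F_x(x,t)$ is nonincreasing on $[0,b_j(t)]$. For $j=1$ this follows from (\ref{eq:R1}). Assume it for $j$, and let $x<b_{j+1}(t)$ and $s\le t\le1$. Where $Z>0$ we have $\log m(K)=\log p(Z,s)$. The right side decreases in $Z$ at rate at least $\gamma_j$, and the left side decreases in $K$ at rate at most $c_2+1$. So $K(\cdot,s)$ increases at rate at least $\gamma=\gamma_j/(\gamma_j+c_2+1)$, as it also does where $Z=0$. By (\ref{eq:env}), $\log G_x(\cdot,s)$ then decreases at rate at least $c_1\gamma-t$. Integrating over $s$ completes the induction, with $\gamma_{j+1}=c_1\gamma/2$.
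\end{proof}

The geometric function satisfies this hypothesis, so our examples are not evidence against the conjecture of Klinger and Brown for (\ref{eq:geo}), which we have neither proved nor disproved. They show that a proof of it must use some property of (\ref{eq:geo}), such as its curvature, that is not preserved by small changes in $a$ and $a'$.

\section*{REFERENCES}

\begin{list}{}{\setlength{\leftmargin}{1.5em}\setlength{\itemindent}{-1.5em}\setlength{\itemsep}{2pt}}

\item Bartroff, J. (2011). A Proof of the Bomber Problem's Spend-It-All Conjecture. \textit{Sequential Analysis} 30: 52--57. arXiv:1103.0309.

\item Bartroff, J., Goldstein, L., Rinott, Y., and Samuel-Cahn, E. (2010a). On Optimal Allocation of a Continuous Resource Using an Iterative Approach and Total Positivity. \textit{Advances in Applied Probability} 42: 795--815. arXiv:1103.0308.

\item Bartroff, J., Goldstein, L., and Samuel-Cahn, E. (2010b). The Spend-It-All Region and Small Time Results for the Continuous Bomber Problem. \textit{Sequential Analysis} 29: 275--291. arXiv:1007.3025.

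\item Kamihigashi, T. (2017). 41 Counterexamples to Property (B) of the Discrete Time Bomber Problem. \textit{Annals of Operations Research} 248: 579--588.

\item Klinger, A. and Brown, T. A. (1968). Allocating Unreliable Units to Random Demands. In \textit{Stochastic Optimization and Control}, H. F. Karreman, ed., pp.~173--209. New York: Wiley.

\item Samuel, E. (1970). On Some Problems in Operations Research. \textit{Journal of Applied Probability} 7: 157--164.

\item Shepp, L. A., Simons, G., and Yao, Y.-C. (1991). On a Problem of Ammunition Rationing. \textit{Advances in Applied Probability} 23: 624--641.

\item Simons, G. and Yao, Y.-C. (1990). Some Results on the Bomber Problem. \textit{Advances in Applied Probability} 22: 412--432.

\item Weber, R. (2013). ABCs of the Bomber Problem and Its Relatives. \textit{Annals of Operations Research} 208: 187--208.

\end{list}

\end{document}
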